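# DIVERGENT BIAS IN TAYLOR-PENALIZED REGRESSION: THE CRITICAL DIMENSIONS FOR DESIGN DENSITIES BOUNDED ABOVE AND BELOW ARE FOUR AND EIGHT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pinheiro (1991) estimates a regression function and its gradient by penalizing the errors of local first order Taylor approximations. His consistency theorem covers every dimension $K$, but it needs a bound on the $C^2$ norm of the fit, and the estimator he computes omits that bound. We study the bias of the computed estimator for $C^2$ functions, i.i.d. regressors with a density bounded above and away from zero on a cube, and small bandwidths $h$ with $Nh^K\ge C\log N$.

The maximal bias over the observation points tends to zero with $h$, for all such densities and functions, if and only if $K\le4$ for the derivatives and $K\le8$ for the function values. In higher dimensions it can tend to infinity. For $K\ge5$ and each $\alpha>0$ we construct one density, smooth except at two points, and one function for which the two biases are at least $h^{1-K/4+\alpha}$ and $h^{2-K/4+\alpha}$, for all these bandwidths at once. An upper bound shows that the exponents are sharp.

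## 1. INTRODUCTION

Consider $N$ observations from the model

$$y_n=f^0(x_n)+\varepsilon_n,\qquad x_n\in\mathbb R^K. \tag{1.1}$$

We estimate the value and the gradient of $f^0$ at each $x_n$ by the scalars $\hat f_n$ and vectors $\hat g_n$ that minimize

$$\sum_n(y_n-f_n)^2+(b/h)^4\sum_sN_s^{-1}\sum_nw_{sn}r_{sn}^2, \tag{1.2}$$

where:

1) $r_{sn}=f_n-f_s-g_s'(x_n-x_s)$;

2) $w_{sn}=w(\|x_n-x_s\|/h)$, and $N_s$ counts the indices $n$ with $w_{sn}>0$;

3) $h$ is the radius of the neighborhoods and $b$ sets the strength of the penalty.

The choice $b=\sqrt h$ gives the estimator (4.3)-(4.4) of PINHEIRO (1991). He proves uniform consistency for the function and its derivatives, in any dimension, when the fit is confined to a ball of $C^2$. The closed form estimator and its generalized least squares interpretation come from dropping this constraint, which he reports to be harmless in practice. We show that it cannot be dropped in general when $K\ge5$, even if the data contain no noise.

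Related penalties later appeared in manifold learning (ZHANG and ZHA (2004); KIM, STEINKE and HEIN (2009)). For the graph Laplacian, which penalizes Taylor errors of order zero, GREEN, BALAKRISHNAN and TIBSHIRANI (2021) give mean square rates. GARCÍA TRILLOS and MURRAY (2020) prove its uniform consistency in every dimension through a maximum principle. For powers of the Laplacian, GARCÍA TRILLOS, MURRAY and THORPE (2022) obtain mean square rates when the density is smooth. PENG (2026) gives sup-norm upper and lower bounds for several other regularized least squares estimators. We know of no earlier example in which a penalty of the type (1.2) makes the bias unbounded under a density bounded above and below.

The closest precedents are in elliptic theory. Informally, (1.2) is a fourth order energy with the design density as its coefficient. DE GIORGI (1968) and MAZ'YA (1968) found unbounded solutions of elliptic systems and higher order equations with bounded measurable coefficients; see also DAVIES (1997). Those examples use a specially chosen anisotropic coefficient tensor. Here only a scalar density can be chosen, the energy is discrete and random, and the same density multiplies the sum of squares.

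We therefore use a different construction, a self-similar chain of levers, which attains the largest possible exponent up to an arbitrarily small loss. The idea that isotropic media of high contrast can imitate mechanisms comes from the theory of composites, in particular CAMAR-EDDINE and SEPPECHER (2003). We also use the hole-filling device of WIDMAN (1971) and exponential weights as in DAVIES (1995).

Section 2 states the results, section 3 collects local properties of (1.2), and section 4 constructs the example. The remaining proofs are in the appendices.

## 2. CRITICAL DIMENSIONS

**Assumption (A1):** The $x_n$ are i.i.d. on $\mathcal X=[0,1]^K$ with density $p/Z$. Here $p$ is measurable, $0<\kappa\le p\le1$, and $Z=\int p$.

**Assumption (A2):** $w$ is bounded and non-negative, vanishes outside $[-1,1]$, and is bounded away from zero on $[0,1/2]$.

**Assumption (A3):** $f^0\in C^2(\mathcal X)$.

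The estimator is linear in $y$. Its bias given the design is therefore its error on the noiseless data $y_n=f^0(x_n)$. For those data put

$$\mathrm{Bias}_0=\max_s|\hat f_s-f^0(x_s)|,\qquad \mathrm{Bias}_1=\max_s\|\hat g_s-\nabla f^0(x_s)\|.$$

**Theorem 2.1:** Let $K\ge5$ and $0<\alpha<1/2$, and assume (A2). There exist a function $p$ as in (A1), smooth except at two points, a function $f^0\in C^2(\mathcal X)$, and constants $C_1,h_0>0$ with the following property. Almost surely, for all large $N$,

$$\mathrm{Bias}_d\ \ge\ h^{2-d+\alpha}(b/h)^{K/2}\qquad(d=0,1) \tag{2.1}$$

for all $h\le h_0$ with $Nh^K\ge C_1\log N$ and all $b\in[h^{1-\alpha},h^\alpha]$.

**Theorem 2.2:** Let $K\ge1$ and assume (A1)-(A3). There exist $\beta,b_0,C_1,C_2>0$, depending only on $K,w,\kappa$, with the following property. Almost surely, for all large $N$,

$$\mathrm{Bias}_d\ \le\ C_2\|f^0\|_{C^2}\left\{b^{2-d}+h^{2-d}(b/h)^{K/2-\beta}\right\}\qquad(d=0,1) \tag{2.2}$$

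for all $h\le b\le b_0$ with $Nh^K\ge C_1\log N$. (Proof: Appendix E.)

So the exponent $K/2$ is approached over the class (A1), although no single density attains it. For Pinheiro's choice of $b$ we obtain exact thresholds.

**Corollary 2.3:** Assume (A2) and let $b=\sqrt h$, where $h=h_N\to0$ is non-random and $Nh^K/\log N\to\infty$. Let the $\varepsilon_n$ be centered, mutually independent and independent of the design.

(a) $\mathrm{Bias}_d\to0$ almost surely for all $p$ and $f^0$ satisfying (A1) and (A3) if and only if $K\le8-4d$.

(b) Suppose the $\varepsilon_n$ have bounded variances. For suitable $p$ and $f^0$, the maximal error of $\hat g$ tends to infinity in probability if $K\ge5$, and so does that of $\hat f$ if $K\ge9$.

(c) Suppose $K\le8$, the $\varepsilon_n$ are uniformly sub-Gaussian, and $h^2\log N\to0$. Then $\max_s|\hat f_s-f^0(x_s)|\to0$ almost surely under (A1) and (A3).

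(Proof: Appendix F.)

## 3. LOCAL PROPERTIES OF THE CRITERION

Constants $C,c$ depend only on $K$ and $w$. Constants $C_p,c_p$ may also depend on $p$; in this section they do so only through $\kappa$. We assume $h\le b$ and $b$ small. Balls are intersected with $\mathcal X$, and $D^+$ is the closed $h$-neighborhood of $D$ in $\mathcal X$.

Call $u=(f_s,g_s)_s$ a *field*, and write $u^{(0)}=f$, $u^{(1)}=g$ and $P_s(x)=f_s+g_s'(x-x_s)$. A smooth function $V$ defines the field $JV=(V(x_s),\nabla V(x_s))_s$. Put $\nu=(Z/N)\sum_s\delta_{x_s}$ and

$$e_s(u)=h^{-4}N_s^{-1}\sum_nw_{sn}r_{sn}^2,\qquad \mathcal E(u;D)=\int_De\,d\nu,\qquad \mathcal Q(u;D)=\mathcal E(u;D)+b^{-4}\int_Df^2d\nu.$$

We omit $D$ when it is $\mathcal X$. The estimator $\hat u$ minimizes $\mathcal E(u)+b^{-4}\int(y-f)^2d\nu$. In terms of the bilinear form of $\mathcal Q$,

$$\mathcal Q(\hat u,v)=b^{-4}\int y\,v^{(0)}d\nu\quad\text{for every field }v. \tag{3.1}$$

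Let $\ell$ be the largest power of 2 with $4\sqrt K\ell\le h$. Dyadic cubes of side $\ell$ are called *cells*. Points in touching cells are within $h/2$ of each other. For $\delta\le1/2$, the design is *$\delta$-regular* if

$$\Big|\nu(q)-\int_qp\Big|\le\delta\int_qp\quad\text{for every dyadic cube $q$ of side }\ell/4. \tag{3.2}$$

By Chernoff's bound, (3.2) fails for a given $q$ with probability at most $2\exp(-\delta^2\kappa N|q|/3)$. Take $C_1$ large, depending on $K,\kappa,\delta$. A union bound and the Borel-Cantelli lemma then give (3.2) almost surely, for all large $N$ and all $h$ with $Nh^K\ge C_1\log N$. From now on the design is fixed and regular.

For a cell $R$, let $P_R$ and $m_R$ be the averages of $P_s$ and $e_s$ over $x_s\in R$. Let $m_R^*$ be the sum of $m_{R'}$ over the cells touching $R$, including $R$.

**Lemma 3.1:** There is a linear map from fields $u$ to smooth functions $U$ such that, on each cell $R$ and for $x_s\in R$,

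$$\begin{aligned}\|\nabla^d(U-P_R)\|^2&\le C_ph^{4-2d}m_R^* &&(d=0,1,2),\\ \|\nabla^d(P_s-P_R)\|^2&\le C_ph^{4-2d}(e_s+m_R)&&(d=0,1).\end{aligned} \tag{3.3}$$

For every set $D$,

$$\int_Dp\|\nabla^2U\|^2\le C_p\,\mathcal E(u;D^+). \tag{3.4}$$

For $V\in C^2$ and $d=0,1$, consider the integrals $\int\|u^{(d)}-\nabla^dV\|^2d\nu$ and $\int p\|\nabla^d(U-V)\|^2dx$. Each of them, taken over $D$, is at most $C_p$ times the other taken over $D^+$, plus

$$C_ph^{4-2d}\Big\{\mathcal E(u;D^+)+|D^+|\sup_{D^+}\|\nabla^2V\|^2\Big\}. \tag{3.5}$$

All these statements hold with $C$ in place of $C_p$ if $p$ varies by a factor of at most 2 on each ball of radius $3h$ centered in $R$, or in $D$.

**Lemma 3.2:** Let $I\subset O\subset\mathcal X$ and $\Sigma=(O\setminus I)^+$. Suppose there is a smooth $\chi$ with values in $[0,1]$, equal to 1 on $I$ and 0 off $O$, with $\|\nabla^d\chi\|\le C\rho^{-d}$ for $d=1,2$. Then for every $V\in C^2$,

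$$\begin{aligned}\mathcal E(\hat u;I)\le{}&C\mathcal E(\hat u;\Sigma)+C\mathcal E(JV;O^+)+b^{-4}\int_O(V-y)^2d\nu\\&+C\int_\Sigma\big\{\rho^{-4}(\hat f-V)^2+\rho^{-2}\|\hat g-\nabla V\|^2\big\}d\nu.\end{aligned}$$

Given $x_*\in\mathcal X$, put $\mathcal H(u)=\mathcal Q(u;B(x_*,10\sqrt Kb))$.

**Lemma 3.3:** For any data $y$, $\ \mathcal H(\hat u)\le C_pb^{-4}\int e^{-c_p\|x-x_*\|/b}\,y^2d\nu$.

These three lemmas are proved in Appendix A.

We use the following standard facts (ADAMS (1975)). Let $D$ be bounded, open and connected, with the cone property. For $U\in H^2(D)$ there is an affine function $\Pi^D$ with

$$\|U-\Pi^D\|_{H^2(D)}\le C(D)\|\nabla^2U\|_{L^2(D)}. \tag{3.6}$$

Also $H^2(D)\subset L^{2K/(K-1)}$ for all $K$, and $H^2(D)\subset W^{1,2K/(K-2)}\cap L^{2K/(K-4)}$ for $K\ge5$.

Apply these embeddings on $B(x_*,5\sqrt Kb)$, together with Lemma 3.1 and Hölder's inequality. For $\rho\le5\sqrt Kb$ we get

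$$\int_{B(x_*,\rho)}\|\nabla^dU\|^2\le C_p\rho^{4-2d}\,\mathcal H(u)\qquad(K\ge5;\ d=0,1), \tag{3.7}$$

$$\int_{B(x_*,\rho)}U^2\le C_p\rho b^3\,\mathcal H(u)\qquad(\text{all }K). \tag{3.8}$$

## 4. A DESIGN THAT AMPLIFIES THE BIAS

The construction rests on a mechanical picture. On a densely sampled region the penalty keeps the fit nearly affine, so the region acts as a rigid body. A small dense ball joining two bodies forces their values to agree but hardly restricts their slopes, so it acts as a hinge. We place on a common frame a chain of levers, each half the size of the preceding one. Each multiplies the displacement by $-\tau$, where

$$\tau=2^{(K-4)/2}.$$

The energy of a unit displacement at scale $\rho$ is of order $\rho^{K-4}$, so this is the amplification that keeps the energy the same at every stage.

Let $K\ge5$. For $\xi\in\mathbb R^K$ write $\xi^\perp=(\xi_2,\dots,\xi_K)$, and let $[t]$ denote the point $(t,0,\dots,0)$. Put $\rho_j=2^{-j}$ and

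$$z=\frac{\tau+1/2}{\tau+1}\in(0.79,1),\qquad\lambda(t)=\frac{t-z}{1-z}.$$

Thus $\lambda(1)=1$, $\lambda(z)=0$ and $\lambda(1/2)=-\tau$. Define:

1) the *lever* $L=\{\xi:\ \xi_2\ge0,\ \|\xi^\perp\|\le\min(\xi_1-1/2,\,1-\xi_1)\}$;

2) the *frame element* $F$, the convex hull of $[z]$ and the closed ball of radius $1/2$ centered at $(0,-1,0,\dots,0)$;

3) for a small $\eta>0$, the set $S_0=L\cup F\cup\bar B([1],\eta)\cup\bar B([z],\eta)$, and $S=\bigcup_{j\in\mathbb Z}\rho_jS_0$.

We call the points $\rho_j[1]$ *joints* and the points $\rho_j[z]$ *fulcrums*. The interiors of $F$ and $F/2$ overlap, and direct computation gives

$$\begin{aligned}&1/2\le\|\xi\|\le1,&&\|\xi^\perp\|\le\xi_1/3&&\text{on }L,\\&0.3\le\|\xi\|\le1.5,&&\xi_2\le-\|\xi-[z]\|/4&&\text{on }F.\end{aligned} \tag{4.1}$$

**The density.** Put $\mu=\eta^{K-4}$ and $\kappa=\eta^{K+2}$. Choose $p_0$ smooth on $\mathbb R^K\setminus\{0\}$, with $p_0(2\xi)=p_0(\xi)$, $\kappa\le p_0\le1$, and $p_0=1$ on $S$. Make the transition from 1 to $\kappa$ so thin that:

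(i) $\{p_0>\kappa\}\subset\bigcup_j\rho_j\{\xi:\operatorname{dist}(\xi,S_0)\le\eta/4\}$;

(ii) the part of $\{p_0>\kappa\}\setminus S$ in $\{1/2\le\|\xi\|\le1\}$ has volume at most $\kappa^{K/2}$.

Let $o_0=(1/4,\dots,1/4)$ and $o_1=(3/4,\dots,3/4)$. Set $p(x)=p_0(x-o_i)$ on $B(o_i,1/8)$, and extend $p$ smoothly with values in $[\kappa,1]$. Constants $C,c$ remain independent of $\eta$. This is essential, because $\eta$ will be chosen in terms of them.

**The regression function.** Fix smooth functions $\zeta^L$ and $\zeta^F$, independent of $\eta$ and compactly supported in the interiors of $L$ and $F$, such that

$$\int\zeta^L\Pi=\int\zeta^F\Pi=\Pi([1/2])\quad\text{for every affine }\Pi.$$

Put $\zeta=\zeta^L-\zeta^F$ and

$$f^0(x)=\sum_{k\ge3}k^{-1}\rho_{k^2}^2\,\zeta\big((x-o_{k\bmod2})/\rho_{k^2}\big). \tag{4.2}$$

The terms have disjoint supports and Hessians of size $O(1/k)$, so $f^0\in C^2(\mathcal X)$. The data in this section are noiseless.

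Given $b$, choose the integer $k$ with $(k-1)(k-2)<\log_2(1/b)\le k(k-1)$, and put $j_0=k^2$. In the range of Theorem 2.1, as $h\to0$,

$$2^{-3k}\le\rho_{j_0}/b\le2^{-k},\qquad k\to\infty,\qquad 2^k=h^{-o(1)}. \tag{4.3}$$

Move the origin to $o_{k\bmod 2}$ and take $x_*=0$. For a field $u$, define the displacement of lever $j$ relative to the frame, and its normalized version, by

$$a_j(u)=\int\zeta(\xi)U(\rho_j\xi)\,d\xi,\qquad A_j(u)=\sqrt\mu\,\tau^{-j}a_j(u).$$

Write $a_j$ and $A_j$ for their values at $\hat u$, and put $T_j=\mathcal E(\hat u;B(0,\rho_j))$.

Any stage $j$ can be *rescaled* to stage 0 by setting $x=\rho_j\xi$. This divides $h$ and $b$ by $\rho_j$, divides $\nu$ by $\rho_j^K$, and preserves $p_0$. It multiplies $\mathcal E,\mathcal Q,\mathcal H$ and $A_j^2$ by the same factor $\tau^{2j}$.

**A motion of the chain.** Let $\psi$ be a smooth function with values in $[0,1]$, equal to 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. Put

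$$\gamma(t)=\psi\Big(1+\frac{t-1}\eta\Big),\qquad\phi(t)=\lambda(t)\{\gamma(t)-\gamma(2t)\},$$

$$G(t)=\sum_{i\in\mathbb Z}(1-\eta|i|)_+(-\tau)^i\phi(2^it),\qquad \Xi(\xi)=\psi\Big(\frac{\|\xi^\perp\|}{\xi_1}\Big)\,\psi\Big(\frac{-\xi_2}{2\eta\xi_1}\Big),$$

with $\Xi=0$ for $\xi_1\le0$. Let $W(\xi)=\Xi(\xi)G(\xi_1)$. This function is smooth and has compact support away from 0.

In the next three lemmas $\eta$ is smaller than a constant depending on $K$ and $w$, and $h$ is sufficiently small depending on $p$ and $\alpha$.

**Lemma 4.1:** $W=\lambda(\xi_1)$ on $L\cap\{\xi_1\ge(1+\eta)/2\}$. On $\rho_iF$, both $\Xi$ and $W$ vanish outside $B(\rho_i[z],24\eta\rho_i)$. After rescaling any stage $j\ge j_0$ with $\rho_j\ge C_ph$, we have $\mathcal E(JW)\le C\mu\eta$. (Proof: Appendix B.)

**Lemma 4.2:** If $j\ge j_0$ and $\rho_j\ge C_ph$, then

$$|A_{j+1}+A_j|\le CT_{j-3}^{1/2}, \tag{4.4}$$

$$T_{j+1}\le C(T_{j-3}-T_{j+4})+C\eta A_j^2+\Delta_j, \tag{4.5}$$

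where $\Delta_j=C_p(\rho_j/b)^4\mathcal H(\hat u)+2b^{-4}\int_{B(0,\rho_j)}y^2d\nu$. (Proof: Appendix C.)

**Lemma 4.3:** Let $\delta$ be small, depending on $p$. There is a number $H\ge h^{o(1)}b^K$ such that

$$\mathcal H(\hat u)\le4H\le C\eta A_{j_0}^2,$$

and $\Delta_j\le2^{j_0-j}H$ whenever $j\ge j_0+2$ and $\rho_j\ge h$. (Proof: Appendix D.)

Lemma 4.3 says that the data set the chain in motion. We now show that the motion reaches the scale $h$ almost undamped.

**Proof of Theorem 2.1.** Let $C_0\ge1$ exceed the constants $C$ in Lemmas 4.2 and 4.3. Put

$$M=2(C_0+1)^2,\qquad\vartheta=1-C_0\sqrt{M\eta}.$$

Fix $\eta$ so small that the lemmas apply, $\vartheta\ge2^{-\alpha/2}$, and $\vartheta^{16}M\ge M-C_0-1$. This fixes $p$, and then $\delta$ and $C_1$. Let $j_1$ be the largest $j$ with $\rho_j\ge M_ph$, for a large constant $M_p$. By (4.3), $j_1>j_0$ when $h$ is small.

Since $T_{j+4}\le T_{j+1}$, inequality (4.5) gives

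$$T_{j+4}\le\frac{C_0}{C_0+1}T_{j-3}+\eta A_j^2+2^{j_0-j}H\qquad(j_0+2\le j\le j_1). \tag{4.6}$$

We prove by induction that

$$T_{j-3}\le M\eta A_j^2\qquad(j_0\le j\le j_1). \tag{4.7}$$

Suppose this holds at all indices below $j$. Then (4.4) gives $|A_{i+1}|\ge\vartheta|A_i|$ for $j_0\le i<j$. If $j\le j_0+8$, then

$$T_{j-3}\le4H\le C_0\vartheta^{-16}\eta A_j^2\le M\eta A_j^2.$$

Otherwise put $i=j-7$. Because $\vartheta^2\ge1/2$, we have $2^{j_0-i}H\le C_0\eta A_i^2$. Now (4.6) yields

$$T_{j-3}\le(M-C_0-1)\eta A_i^2\le(M-C_0-1)\vartheta^{-14}\eta A_j^2\le M\eta A_j^2.$$

This proves (4.7). It follows that $|A_{j_1}|\ge\vartheta^{j_1}|A_{j_0}|\ge h^{\alpha/2+o(1)}b^{K/2}$, and hence

$$|a_{j_1}|=\mu^{-1/2}\rho_{j_1}^{2-K/2}|A_{j_1}|\ge h^{2+\alpha/2+o(1)}(b/h)^{K/2}. \tag{4.8}$$

It remains to pass from $a_{j_1}$ to the estimates themselves. Rescale stage $j_1$, so that $h\le1/M_p$, and write $a=a_{j_1}$. Since $\int\zeta=0$, we have $a^2\le C\int_{B(0,2)}\|\nabla^dU\|^2$ for both $d=0$ and $d=1$. By (3.5) with $V=0$, and by (4.7),

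$$a^2\le C_p\max_{x_s\in B(0,3)}\|\hat u_s^{(d)}\|^2+C_pM_p^{-2}a^2.$$

Take $M_p$ large enough to absorb the last term. In the original units, some $x_s\in B(0,3\rho_{j_1})$ then satisfies $\|\hat u_s^{(d)}\|\ge c_ph^{-d}|a_{j_1}|$.

On that ball $\|\nabla^df^0\|\le C_ph^{2-d}$. This is negligible in comparison, by (4.8) and $b/h\ge h^{-\alpha}$. So (2.1) holds for small $h$. ∎

## 5. CONCLUDING REMARKS

The example satisfies the design and smoothness assumptions of Pinheiro's consistency theorem. That theorem therefore cannot be extended to the unconstrained estimator when $K\ge5$. On noiseless data, (2.1) holds simultaneously over its range of bandwidths, so selecting one of them by cross-validation does not help.

The failure comes from the first of the estimator's two steps. The second step is a local linear regression. Applied directly to the noiseless observations, it estimates the gradient with error $O(h)$ for every density in (A1), by the first inequality of Appendix A. It is the preliminary smoothing that makes this error unbounded.

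Our densities have a large, though fixed, ratio between their maximum and minimum, and they are discontinuous at two points. We do not determine the smallest ratio that produces divergence. Nor do we treat bandwidths with $Nh^K<C_1\log N$, or the stochastic error of $\hat g$ when $K\le4$.

## APPENDIX A

**Proof of Lemma 3.1**

An affine function is at least half its supremum norm over a cell $R$, in absolute value, on one of the corner subcubes of side $\ell/4$. By (3.2), its squared supremum over $R$ is thus comparable to its mean square over $R$, for either $\nu$ or Lebesgue measure.

Let $x_s\in R$ and let $R'$ touch $R$. For $x_n\in R'$ we have $w_{sn}\ge c$, and $N_s$ is at most $C_p$ times the number of points in $R'$. Hence

$$\operatorname*{avg}_{x_n\in R'}\{f_n-P_s(x_n)\}^2\le C_ph^4e_s.$$

For $x_t\in R'$ it follows that $\sup_{R'}|P_s-P_t|^2\le C_ph^4(e_s+e_t)$. Averaging over $t$, with $R'=R$, gives the second line of (3.3). Averaging over both $s$ and $t$ gives

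$$\sup_{R'}|P_R-P_{R'}|^2\le C_ph^4(m_R+m_{R'}). \tag{a.1}$$

Take a smooth partition of unity $(\chi_R)$, with $\chi_R$ supported inside the union of the cells touching $R$ and $\|\nabla^d\chi_R\|\le Ch^{-d}$. Put $U=\sum_R\chi_RP_R$. On $R$ we have $U-P_R=\sum_{R'}\chi_{R'}(P_{R'}-P_R)$, which gives the first line of (3.3). Summing over cells gives (3.4).

For (3.5), work on one cell. Replace $U$ and $P_s$ by $P_R$, and replace $V$ by a first order Taylor polynomial. The two integrals then involve the same affine function and are comparable. By (3.3), the replacement errors sum to at most (3.5).

The density entered only through ratios of its values within distance $3h$. This proves the last assertion of the lemma.

The argument also shows that $\mathcal Q$ is positive definite, so $\hat u$ is unique. ∎

**Proof of Lemma 3.2**

For smooth $\chi$, define the field $\chi u$ as $(\chi(x_s)f_s,\ \chi(x_s)g_s+f_s\nabla\chi(x_s))_s$. Expansion gives

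$$r_{sn}(\chi u)=\chi(x_n)r_{sn}(u)+f_s\,r_{sn}(J\chi)+\{\chi(x_n)-\chi(x_s)\}g_s'(x_n-x_s). \tag{a.2}$$

So $e_s(\chi u)\le C\{e_s(u)+\rho^{-4}f_s^2+\rho^{-2}\|g_s\|^2\}$.

Compare $\hat u$ with $v=\hat u+\chi(JV-\hat u)$. If $x_s\notin\Sigma$, then $e_s(v)$ equals $e_s(JV)$ when $x_s\in I$ and $e_s(\hat u)$ otherwise. On $\Sigma$ use the bound just obtained. Finally,

$$(v^{(0)}-y)^2\le(\hat f-y)^2+\chi\,(V-y)^2$$

by convexity. The minimality of $\hat u$ gives the lemma. ∎

**Proof of Lemma 3.3**

Let $\omega=\exp\{-t(1+\|x-x_*\|^2/b^2)^{1/2}\}$ with $0<t\le1$. Then $\|\nabla^d\omega\|\le Ctb^{-d}\omega$ for $d=1,2$, and $\omega$ varies by a bounded factor over distances of order $b$.

Put $Y=\int\omega\,(e(\hat u)+b^{-4}\hat f^2)\,d\nu$. Taking $v=\omega\hat u$ in (3.1) and using (a.2),

$$cY\le b^{-4}\int\omega|y\hat f|\,d\nu+Ct\int\omega\sqrt e\,\big(b^{-2}|\hat f|+b^{-1}\|\hat g\|\big)d\nu.$$

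On cubes of side comparable to $b$ we have the interpolation inequality

$$b^{-2}\int\|\nabla U\|^2\le C\int(\|\nabla^2U\|^2+b^{-4}U^2).$$

With Lemma 3.1 it gives $b^{-2}\int\omega\|\hat g\|^2d\nu\le C_pY$. The second term above is therefore at most $C_ptY$. Choose $t$ small and apply the Cauchy-Schwarz inequality to the first term. ∎

## APPENDIX B

**Proof of Lemma 4.1**

We have $\Xi=1$ on the $\eta/2$-neighborhoods of $L$ and $\bar B([1],\eta)$. If $\xi\in F$ and $\Xi(\xi)\ne0$, then $\xi_2>-4\eta\xi_1$, so (4.1) gives $\|\xi-[z]\|\le24\eta$. Likewise, on the $\eta/2$-neighborhood of $F$, $\Xi$ vanishes outside $B([z],C\eta)$. Since $\Xi$ is homogeneous of degree zero, the same holds at every scale.

The function $G$ is affine between the intervals $[\rho_i,(1+\eta)\rho_i]$. It vanishes at the fulcrums and equals $\lambda$ on $[(1+\eta)/2,1]$. This proves the first two assertions.

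On $[\rho_i,(1+\eta)\rho_i]$, $G$ interpolates between two affine functions. Their slopes are $O(\tau^i/\rho_i)$. Their values at $\rho_i$ differ by at most $\eta\tau^i$, because $\lambda(1/2)=-\tau\lambda(1)$. So for $t\asymp\rho_i$,

$$|G|\le C\tau^i,\qquad|G'|\le C\tau^i\rho_i^{-1},\qquad|G''|\le C\eta^{-1}\tau^i\rho_i^{-2}.$$

Also $\|\nabla^d\Xi\|\le C(\eta\|\xi\|)^{-d}$, and $\xi_1\asymp\|\xi\|$ on the support of $\Xi$. Hence $\|\nabla^2W\|\le C\eta^{-2}\tau^i\rho_i^{-2}$ for $\|\xi\|\asymp\rho_i$.

A better bound holds on $\rho_i\{\operatorname{dist}(\xi,S_0)\le\eta/2\}$. There $\nabla^2W$ vanishes except within $C\eta\rho_i$ of a joint or a fulcrum. Near a joint, $\Xi=1$. Near a fulcrum, $|G|\le C\eta\tau^i$ and $G''=0$. In both cases $\|\nabla^2W\|\le C\eta^{-1}\tau^i\rho_i^{-2}$.

By Taylor's formula and (3.2),

$$\mathcal E(JW)\le C\int p_0(\xi)\sup_{B(\xi,2h)}\|\nabla^2W\|^2\,d\xi. \tag{b.1}$$

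Only $O(1/\eta)$ scales contribute, and the rescaled $h$ may be assumed much smaller than $\eta\rho_i$ at each of them. By property (i) of $p_0$, scale $i$ contributes at most

$$C\tau^{2i}\rho_i^{K-4}(\eta^{K-2}+\kappa\eta^{-4})\le C\eta^{K-2}.$$

The total is at most $C\eta^{K-3}=C\mu\eta$. ∎

## APPENDIX C

**Proof of Lemma 4.2**

Rescale so that $j=0$. The rescaled $h$ is as small as we need, depending on $p$. Put

$$E=T_{-3}-T_4,\qquad\mathcal A=\{1/8<\|\xi\|<4\}.$$

Since $p_0$ is smooth near $\mathcal A$, Lemma 3.1 holds there with constants $C$. In particular $\int_{\mathcal A}p_0\|\nabla^2U\|^2\le CE$.

We use three bodies: $L$, $L/2$ and $\tilde F=2F\cup F\cup F/2$. They lie in $\mathcal A$, do not depend on $\eta$, and have $p_0=1$. Let $\Pi^L,\Pi^{L/2},\Pi^{\tilde F}$ be the affine functions given by (3.6).

**(i) The hinges.** The pairs $(L,\tilde F)$, $(L,L/2)$ and $(L/2,\tilde F)$ meet at $[z]$, $[1/2]$ and $[z/2]$ respectively. Let $(D,D')$ be one of these pairs and $\xi^0$ its meeting point. The ball $B'=B(\xi^0,\eta/2)$ lies in $S$.

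By (3.6) on $B'$ and scaling, $\int_{B'}(U-\Pi^{B'})^2\le C\eta^4E$. By (3.6) on $D$, the embedding in $L^{2K/(K-4)}$ and Hölder's inequality,

$$\int_{D\cap B'}(U-\Pi^D)^2\le C\eta^4E.$$

The set $D\cap B'$ contains a ball of radius $c\eta$, on which we can compare the affine functions $\Pi^D$ and $\Pi^{B'}$. Doing the same for $D'$ gives

$$\mu\left\{(\Pi^D-\Pi^{D'})(\xi^0)^2+\eta^2\|\nabla(\Pi^D-\Pi^{D'})\|^2\right\}\le CE. \tag{c.1}$$

Put $\Gamma_0=\Pi^L-\Pi^{\tilde F}$ and $\Gamma_1=\Pi^{L/2}-\Pi^{\tilde F}$. By the definition of $\zeta$,

$$a_0=\Gamma_0([1/2])+O(\sqrt E),\qquad a_1=\Gamma_1([1/4])+O(\sqrt E).$$

Since $\Gamma_1$ is affine,

$$\Gamma_1([1/4])=-\tau\Gamma_1([1/2])+(1+\tau)\Gamma_1([z/2]).$$

By (c.1), both $\Gamma_1([1/2])-\Gamma_0([1/2])$ and $\Gamma_1([z/2])$ are $O(\sqrt{E/\mu})$. Thus $|a_1+\tau a_0|\le C\sqrt{E/\mu}$, which gives (4.4).

Write $\|\Gamma\|=|\Gamma(0)|+\|\nabla\Gamma\|$ for affine $\Gamma$. From (c.1) at $[z]$ we also have

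$$\|\Gamma_0\|^2\le C\eta^{2-K}E. \tag{c.2}$$

**(ii) The competitor.** Write $\Gamma_0=\bar a\lambda(\xi_1)+\tilde\Gamma$ with $\bar a=-\Gamma_0([1/2])/\tau$, so that $\tilde\Gamma([1/2])=0$. Put

$$X=\Xi\,\{1-\gamma(2\xi_1)\}\,\tilde\Gamma,\qquad V=\Pi^{\tilde F}+\bar aW+X.$$

We apply Lemma 3.2 with $I=B(0,0.6)$, $O=B(0,0.7)$ and $\rho=1$.

The function $X$ vanishes for $\xi_1\le1/2$, and on $B(0,0.73)$ it satisfies $\|\nabla^2X\|\le C\eta^{-2}\|\Gamma_0\|$. Within that ball, consider the neighborhoods of $S$ used in Appendix B. On them $\nabla^2X$ vanishes except within $C\eta$ of $[1/2]$. There $\Xi=1$ and $|\tilde\Gamma|\le C\eta\|\Gamma_0\|$, so $\|\nabla^2X\|\le C\eta^{-1}\|\Gamma_0\|$.

As in (b.1), and then by (c.2),

$$\mathcal E(JX;O^+)\le C\eta^{K-2}\|\Gamma_0\|^2\le CE.$$

Together with Lemma 4.1 this gives

$$\mathcal E(JV;O^+)\le C\mu\eta\bar a^2+CE\le C\eta A_0^2+CE. \tag{c.3}$$

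**(iii) The transition shell.** Let $\Sigma'=\{0.58\le\|\xi\|\le0.72\}$, which contains $\Sigma^+$. By (4.1), $S\cap\Sigma'\subset L\cup\tilde F$, and $\xi_1\ge0.55$ on $L\cap\Sigma'$. Lemma 4.1 shows that $V=\Pi^L$ on $L\cap\Sigma'$ and $V=\Pi^{\tilde F}$ on $\tilde F\cap\Sigma'$.

Put $\Phi=(U-V)^2+\|\nabla(U-V)\|^2$. By (3.6), $\int_{S\cap\Sigma'}\Phi\le CE$.

For the rest of the shell, apply (3.6) on $\mathcal A$, where $p_0\ge\kappa$, and compare $\Pi^{\mathcal A}$ with $\Pi^{\tilde F}$ on $\tilde F$. This gives $\|U-\Pi^{\tilde F}\|^2_{H^2(\mathcal A)}\le CE/\kappa$. By (c.2),

$$\|V-\Pi^{\tilde F}\|^2_{C^1(\Sigma')}\le C\eta^{-2}\|\Gamma_0\|^2\le CE/\kappa.$$

The Sobolev embedding now bounds the norm of $\Phi$ in $L^{K/(K-2)}(\Sigma')$ by $CE/\kappa$.

On $\Sigma'\setminus S$ we have $p_0=\kappa$ outside a set of volume at most $\kappa^{K/2}$, by property (ii) of $p_0$. Hölder's inequality gives

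$$\int_{\Sigma'\setminus S}p_0\Phi\le C\{\kappa+(\kappa^{K/2})^{2/K}\}E/\kappa\le CE.$$

The error (3.5) is at most $C_ph^2E$, by (c.2), and so at most $E$. The integral over $\Sigma$ in Lemma 3.2 is therefore at most $CE$. Also $\mathcal E(\hat u;\Sigma)\le E$.

**(iv) The sum of squares.** By (c.2), (3.6) and (3.7),

$$\sup_OV^2\le C_p(\|\Pi^{\tilde F}\|^2+\|\Gamma_0\|^2)\le C_p\mathcal H(\hat u).$$

Hence $b^{-4}\int_O(V-y)^2d\nu\le\Delta_0$. Since $T_1\le\mathcal E(\hat u;I)$, Lemma 3.2 and (c.3) give (4.5). ∎

## APPENDIX D

**Proof of Lemma 4.3**

Write $\rho=\rho_{j_0}$. By (4.3), $\rho/b\to0$ and $2^{-4k}\rho/h\to\infty$. Define

$$\Lambda(u)=\sqrt\mu\,\tau^{-j_0}\rho^{-K}\int\zeta(x/\rho)f\,d\nu.$$

**(i) Quadrature.** For every field $u$,

$$|\Lambda(u)-A_{j_0}(u)|\le C_p(\delta+h/\rho)\,\mathcal H(u)^{1/2}. \tag{d.1}$$

To see this, rescale so that $\rho=1$. Then $p_0=1$ near the support of $\zeta$. Replacing $f_s$ by $U(x_s)$ costs $Ch^2\mathcal H^{1/2}$, by (3.3). On each cube $q$ of (3.2), the $\nu$-integral and the Lebesgue integral of $\zeta U$ differ by at most

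$$C|q|(\delta+h)\sup_q(|U|+\|\nabla U\|).$$

By (3.3), the square of this supremum is at most $C$ times the mean of $U^2+\|\nabla U\|^2$ over the cell $R\supset q$, plus $Ch^2m_R^*$. Summing and using (3.7) proves (d.1).

The same quadrature applies to $v=J(W(\cdot/\rho))$. Since $\int\zeta W=-\tau$, in rescaled units $|\Lambda(v)|\ge\sqrt\mu$. In those units, Lemma 4.1 gives

$$\mathcal Q(v)\le C\mu\eta+C_p(\rho/b)^4\le C\mu\eta.$$

Hence $\Lambda(v)^2/\mathcal Q(v)\ge c/\eta$, and this ratio does not depend on the units.

**(ii) The main term.** Write $y=y'+y''$, where $y'$ is the $k$-th term of (4.2). Correspondingly write $\hat u=u'+u''$, and put $H=\mathcal Q(u')$. By (3.1),

$$\mathcal Q(u',\cdot)=t\Lambda(\cdot),\qquad t=\mu^{-1/2}k^{-1}(\rho/b)^4\rho^{K/2}.$$

The Cauchy-Schwarz inequality gives $H\ge t^2\Lambda(v)^2/\mathcal Q(v)\ge ct^2/\eta$. Since also $H=t\Lambda(u')$,

$$\Lambda(u')^2\ge cH/\eta,\qquad H\ge c_pk^{-2}(\rho/b)^8\rho^K\ge h^{o(1)}b^K. \tag{d.2}$$

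**(iii) The other terms.** The later terms of (4.2) with the same center are supported in $B(0,2^{-4k}\rho)$ and bounded by $C\|x\|^2$. For $j\ge j_0$ and $\rho_j\ge h$,

$$b^{-4}\int_{B(0,\rho_j)}(y'')^2d\nu\le Cb^{-4}\rho_j(2^{-4k}\rho)^{K+3}=o(1)\,2^{j_0-j}H. \tag{d.3}$$

The last step uses (d.2) and $(b/\rho)^4\le2^{12k}$.

All remaining terms are supported at distance at least $c2^kb$ from the origin. For those with the same center, this follows from $\rho_{(k-2)^2}=2^{4k-4}\rho$ and (4.3); the others are at a distance bounded below. Their contribution in Lemma 3.3 is at most $C_pb^{-4}\exp(-c_p2^k)$. This is $o(H)$, because $b\ge2^{-k^2}$.

Thus $\mathcal H(u'')=o(H)$, and so $\mathcal H(\hat u)\le4H$. By (3.7), $A_{j_0}(u'')=o(\sqrt H)$. For small $\delta$, (d.1) and (d.2) now give

$$|A_{j_0}|\ge\sqrt{cH/\eta}-2\sqrt H.$$

For small $\eta$ this yields $4H\le C\eta A_{j_0}^2$.

Finally, $y'$ vanishes on $B(0,\rho_j)$ when $j\ge j_0+2$, by (4.1). The bound on $\Delta_j$ follows from (d.3) and $(\rho_j/b)^4\le2^{-4k}2^{j_0-j}$. ∎

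## APPENDIX E

**Proof of Theorem 2.2**

Take $\delta=1/2$. In this appendix and the next, constants may also depend on $\kappa$. Assume $\|f^0\|_{C^2}\le1$ and fix $x_*=x_s$.

Affine data are fitted exactly, so we may subtract the first order Taylor polynomial of $f^0$ at $x_*$. Then $|y_n|\le C\|x_n-x_*\|^2$, and we must bound $\hat f_s$ and $\hat g_s$. Lemma 3.3 gives $\mathcal H(\hat u)\le Cb^K$.

**(i) Decay of the energy.** For dyadic $\rho\le2b$, let $O_\rho$ be the box formed by the dyadic cubes of side $\rho$ in $\mathcal X$ that touch the one containing $x_*$. Put $T(\rho)=\mathcal E(\hat u;O_\rho)$.

Let $K\ge2$ and $Ch\le\rho\le b$. The shell $D=O_\rho\setminus O_{\rho/4}$ is connected, has width at least $3\rho/4$, and has one of finitely many shapes up to similarity. Apply Lemma 3.2 with $V=\Pi^D$ and a cutoff that varies in the middle of the shell.

By Lemma 3.1 and (3.6), the terms on $\Sigma$ are at most $C\{T(2\rho)-T(\rho/8)\}$. Also $\mathcal E(JV)=0$. By (3.6) and (3.8),

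$$b^{-4}\int_{O_\rho}(V^2+y^2)\,d\nu\le C(\rho/b)b^K.$$

Therefore

$$T(\rho/8)\le\frac C{C+1}T(2\rho)+C(\rho/b)b^K.$$

Iteration gives a $\beta\in(0,1/2)$ such that

$$\mathcal E(\hat u;B(x_*,\rho))\le C(\rho/b)^{2\beta}b^K\qquad(\ell\le\rho\le10\sqrt Kb). \tag{e.1}$$

For $K=1$ we use (e.1) with $\beta=0$. The bound obtained below is then $O(b^{2-d})$, which implies (2.2).

**(ii) The cell average.** Let $\Pi_\rho=\Pi^{O_\rho}$. By (3.4), (3.6) and (e.1), for dyadic $2\ell\le\rho\le b$,

$$\|\nabla^d(\Pi_\rho-\Pi_{\rho/2})(x_*)\|\le C\rho^{2-d}(b/\rho)^{K/2-\beta}.$$

At the largest dyadic $\rho\le b$, (3.8) gives $\|\nabla^d\Pi_\rho(x_*)\|\le Cb^{2-d}$. Put

$$\bar m=h^{-K}\mathcal E(\hat u;B(x_*,3h))\le C(b/h)^{K-2\beta}.$$

Let $R$ be the cell containing $x_*$. By (3.3) and (3.6), $\|\nabla^d(\Pi_\ell-P_R)(x_*)\|\le Ch^{2-d}\bar m^{1/2}$. Summing over scales, and using $K/2-\beta\notin\{1,2\}$,

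$$\|\nabla^dP_R(x_*)\|\le C\{b^{2-d}+h^{2-d}(b/h)^{K/2-\beta}\}. \tag{e.2}$$

**(iii) The individual point.** In $\hat u$, replace the single affine function $P_s$ by $P_R$. This changes only the term $b^{-4}\hat f_s^2$, the term $e_s$, and the terms containing $r_{ts}$. All the $N_t$ are comparable to $Nh^K$. Minimality therefore gives

$$e_s(\hat u)\le b^{-4}P_R(x_s)^2+Ch^{-4}\operatorname*{avg}_{x_t\in B(x_s,h)}\Big[\{\hat f_t-P_R(x_t)\}^2+\{(P_t-P_R)(x_s)\}^2\Big].$$

Use (3.3), and (a.1) along chains of boundedly many cells. The last term is then at most $C\bar m$. By (3.3) again,

$$\|\nabla^d(P_s-P_R)(x_s)\|\le Ch^{2-d}\{b^{-2}|P_R(x_s)|+\bar m^{1/2}\}.$$

Combining this with (e.2) and $h\le b$ proves (2.2). ∎

## APPENDIX F

**Proof of Corollary 2.3**

For $b=\sqrt h$, the right side of (2.2) is $O(h^{1-d/2}+h^{2-d-K/4+\beta/2})$, and that of (2.1) is $h^{2-d-K/4+\alpha}$. Taking $\alpha<1/4$ proves (a).

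For the noise, let $\Lambda(u)$ be $f_s$ (the case $d=0$) or a coordinate of $g_s$ (the case $d=1$). Suppose $\Lambda(u)^2\le\Theta\,\mathcal Q(u)$ for all $u$, and let $v$ represent $\Lambda$ with respect to $\mathcal Q$. By (3.1), $\Lambda(\hat u)=\sum_nc_ny_n$ with $c_n=Zv_n^{(0)}/(Nb^4)$. Since $\mathcal Q(v)\le\Theta$,

$$\sum_nc_n^2\le\Theta/(Nb^4).$$

Let $R$ be the cell containing $x_s$. By (3.3) and $h^{-K}\le N$,

$$h^{2d}\Lambda(u)^2\le C\Big\{Nh^4\mathcal Q(u)+h^{-K}\int_RU^2\Big\}.$$

If $K\ge5$, (3.7) gives $\sum c_n^2\le Ch^{2-2d}\le C$. At the observation and coordinate with the largest bias, which depend only on the design, the noise term thus has bounded conditional variance. This proves (b).

For any $K$ and $d=0$, (3.8) gives $\sum c_n^2\le C\{h^2+h^{1/2}/(Nh^K)\}$. The sub-Gaussian tail bound, a union bound over $s$ and the Borel-Cantelli lemma show that the maximal noise term is almost surely $O(h\sqrt{\log N}+h^{1/4})$. Together with (a), this proves (c). ∎
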